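# Topology from tractability: Homological percolation in the high-dimensional Boolean model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Boolean model, equal balls are centered at the points of a Poisson process on a large $d$-dimensional torus, and each point is covered $\Phi$ times on average. As $\Phi$ grows, the union of the balls acquires the $k$-dimensional cycles of the torus. The high-dimensional asymptotics of this transition were known only for $k=1$.

We determine them near the top degree. If $d-k\to\infty$ and $d-k\le d/\log^{10}d$, then the first and the last giant $k$-cycle both appear at $\Phi=(\alpha_*+o(1))d$. Here $\alpha_*$ is defined by a one-dimensional stochastic control problem, of the kind that describes efficient algorithms for the negative perceptron. Below the threshold, such an algorithm builds surfaces in the uncovered set. Conversely, every uncovered surface of large dimension produces a control. The lower bound also applies to void percolation ($k=d-1$), where we do not prove that it is sharp.

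## 1 Introduction

### 1.1 Motivation: Giant cycles in random unions of balls

Ordinary percolation asks when a random set contains long paths. Homological percolation, introduced by Bobrowski and Skraba [BS20, BS22], asks when it contains large surfaces of each dimension.

Let $\mathcal P$ be a homogeneous Poisson process on $\mathbb T=\mathbb R^d/\ell\mathbb Z^d$. Let $O$ be the union of the closed balls of radius $\sqrt d$ centered at $\mathcal P$, and let $V=\mathbb T\setminus O$ be the vacant set. The radius is only a choice of units. The parameter is the mean number $\Phi=\alpha d$ of points of $\mathcal P$ in one ball.

We take homology over an arbitrary fixed field. A *giant $k$-cycle* of $X\subseteq\mathbb T$ is a nonzero element of the image of $H_k(X)\to H_k(\mathbb T)$. For $1\le k\le d-1$, define
$$
\begin{aligned}
\Phi_k^-(d)&=\sup\Big\{\Phi:\ \lim_{\ell\to\infty}\mathbb P\big(O\text{ has a giant $k$-cycle}\big)=0\Big\},\\
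\Phi_k^+(d)&=\inf\Big\{\Phi:\ \lim_{\ell\to\infty}\mathbb P\big(H_k(O)\to H_k(\mathbb T)\text{ is onto}\big)=1\Big\}.
\end{aligned}
$$
Bobrowski and Skraba proved that $0<\Phi_k^-\le\Phi_k^+<\infty$ and conjectured that the two values coincide. We consider three questions as $d\to\infty$.

- **Q1.** *Location:* At what density do giant $k$-cycles appear?
- **Q2.** *Sharpness:* Do they all appear at the same density?
- **Q3.** *Mechanism:* Which local property of the balls decides this?

### 1.2 An additional motivation: The random Lorentz gas

Put $j=d-k$. Poincaré–Lefschetz duality gives
$$
\operatorname{im}\big(H_k(O)\to H_k(\mathbb T)\big)\;\cong\;\ker\big(H^j(\mathbb T)\to H^j(V)\big).\tag{1}
$$
Thus $O$ gains its giant $k$-cycles exactly when $V$ loses its giant $j$-cycles.

The case $j=1$ is the localization transition of a particle moving among fixed obstacles. Write $\Phi_{\rm p}(d)$ for the critical density for unbounded vacant components in $\mathbb R^d$. Its growth with $d$ was posed as an open problem in [CCHY21]. Charbonneau and Michelen [CM26] recently proved that $d/2\le\Phi_{\rm p}\le5d$ for large $d$. Extrapolation from simulations suggests $\Phi_{\rm p}\approx3.4d$ [B+21].

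## 2 Main results

### 2.1 Summary of results

**Q1 and Q2.** *Location and sharpness.* For the constant $\alpha_*$ of Definition 1,
$$
d-k\to\infty,\quad d-k\le\frac d{\log^{10}d}\qquad\Longrightarrow\qquad\lim_{d\to\infty}\frac{\Phi_k^-(d)}d=\lim_{d\to\infty}\frac{\Phi_k^+(d)}d=\alpha_*.\tag{2}
$$
The codimension $d-k$ may diverge arbitrarily slowly.

**Q3.** *Mechanism.* In this range, vacant surfaces exist precisely as long as a point can escape the obstacles by a diffusion spread over many directions.

We have no closed form for $\alpha_*$, but we show that $e<\alpha_*\le5$. For bounded $d-k$ we prove only the lower bound in (2).

### 2.2 Connection with the negative perceptron

Define the *gap* of an obstacle $p$ at $x$ by
$$
y_p(x)=\tfrac12\big(|p-x|^2-d\big).
$$
Then $x$ is vacant if and only if all its gaps are positive. For a unit vector $\theta$,
$$
y_p(x+R\theta)=y_p(x)+R^2/2-R\langle p-x,\theta\rangle.
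$$
The vectors $p-x$ are nearly standard Gaussian, and for large $R$ the relevant gaps are close to $R^2/2$. Finding a vacant point at distance $R$ is therefore a negative perceptron problem with margin $\kappa\approx-R$. The parameter $\alpha$ is the number of constraints per dimension that a typical $\theta$ violates.

Montanari, Zhong and Zhou [MZZ21] studied this regime. In the present units, they showed that solutions exist up to $\alpha\approx\log|\kappa|$, whereas linear programming finds them up to $\alpha=1$. This separation of scales is our starting point. Isolated solutions can be found at any $\alpha$ by searching far enough. A surface is a continuous family of solutions, and we show that such families exist only on the algorithmic scale.

This dictionary is only a guide, and the proofs work directly with the balls. They adapt two tools of [MZZ21]: Gordon's inequality, and a block of coordinates kept in reserve to repair the constraints that remain violated.

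## 3 Further related work

Penrose [Pen96] proved that the threshold for $k=1$ is asymptotic to $2^{-d}$. Duncan, Kahle and Schweinhart [DKS20] established sharp homological transitions in lattice models. The zeros of the mean Euler characteristic were proposed in [BS20] as approximations to the thresholds.

Stochastic control problems with a budget on $(1-\sigma)^2$ are due to Montanari and Zhou [MZ24] and to Huang, Sellke and Sun [HSS26]. They describe what message passing and Lipschitz algorithms achieve for perceptrons. Our construction is related to Subag's Hessian descent [Sub21] and to the algorithm of El Alaoui and Sellke [ES20], which also ends with a convex rounding step. Our upper bound is in the spirit of the branching overlap gap property used in [HSS26], but it starts from a topological hypothesis and assumes no stability. We use no theorem from these four papers.

Lemma B.1 draws on the stochastic representation of mean curvature flow by Soner and Touzi [ST03], and on Krylov's mollification of Bellman inequalities [Kry97]. The trees in Section B.3 follow Sznitman [Szn12]. The cup product argument in Section A.3 is that of Lusternik and Schnirelmann.

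### 3.1 Notations and standard tools

We write $x_\pm=\max(\pm x,0)$, and $G,G_1,G_2,\dots$ are independent standard Gaussians. We lift $\mathcal P$ periodically to $\mathbb R^d$ when convenient, and $\ell$ is always large in terms of $d$. At a fixed point, the gaps of nearby obstacles form a Poisson process of intensity $\alpha d(1+2y/d)^{d/2-1}dy$. The mean number of gaps below $y$ is at most $\alpha de^y$.

*Gordon's inequality* [TOH15, Theorem 3]. Let $Z,g,h$ have independent standard Gaussian entries, let $v,\lambda$ range over compact sets, and let $\chi(v,\lambda)$ be continuous. Then
$$
\mathbb P\Big(\min_v\max_\lambda\,[\langle\lambda,Zv\rangle+\chi]\le t\Big)\le2\,\mathbb P\Big(\min_v\max_\lambda\,[|v|\langle\lambda,h\rangle+|\lambda|\langle g,v\rangle+\chi]\le t\Big).
$$

*Concentration* [Led01]. Let the rows of $Z\in\mathbb R^{N\times n}$ be independent, and either standard Gaussian or uniform on the sphere of radius $\sqrt n$. A function that is $b$-Lipschitz in the Frobenius norm deviates from its median by more than $t$ with probability at most $Ce^{-ct^2/b^2}$. The constants are absolute.

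## 4 The threshold for giant cycles

**Definition 1.** A *control* consists of a time $T>0$ and a jointly measurable family of processes $\sigma_t(y)\in[0,1]$, $y\in\mathbb R$, each progressively measurable for the filtration of a standard Brownian motion $B$. Set
$$
Y(y)=y+\frac T2+\int_0^T\sigma_t(y)\,dB_t,
$$
$$
\operatorname{cost}=\sup_{t\le T}\int_{\mathbb R}\mathbb E\big(1-\sigma_t(y)\big)^2e^y\,dy,\qquad\operatorname{defect}=\int_{\mathbb R}\mathbb E\,Y(y)_-^2\,e^y\,dy.
$$
Let $\beta(\varepsilon)$ be the infimum of the cost over controls with defect at most $\varepsilon$. Define $1/\alpha_*=\lim_{\varepsilon\downarrow0}\beta(\varepsilon)$.

**Theorem 1.** *Let $\alpha<\alpha_*$. For all large $d$ and all $1\le j\le d/\log^{10}d$,*
$$\Phi^-_{d-j}(d)\ge\alpha d.$$

**Theorem 2.** *Let $\alpha>\alpha_*$. There is $j_0=j_0(\alpha)$ such that, for all large $d$ and all $j_0\le j<d$,*
$$\Phi^+_{d-j}(d)\le\alpha d.$$

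Together these give (2). They are proved in Appendices A and B. The next statement is proved in Appendix C.

**Proposition 3.** *We have $e<\alpha_*\le\liminf_{d\to\infty}\Phi_{\rm p}(d)/d$.*

In particular $\alpha_*\le5$, by [CM26].

## 5 Proof ideas

Let a point diffuse according to $dX_t=A_t\,dW_t$, with $A_t$ symmetric and $\|A_t\|_F=1$. By Itô's formula, each gap has drift $1/2$ and volatility $\sigma_p=|A_t(X_t-p)|$. Isotropic motion gives $\sigma_p\approx1$. Other choices of $A_t$ can lower the volatilities, subject to the budget $\sum_p(1-\sigma_p)_+^2\le(1+o(1))d$. This explains Definition 1.

### 5.1 Lower bound on $\Phi_k^-$

We realize a given control using resolvents of weighted covariance matrices, and we remove the remaining violations using reserved coordinates. We run this algorithm from every point of a flat subtorus. It can fail in rare blocks, and at points deep inside an obstacle. Both sets are topologically small, so removing them loses only about half the dimension of the cycle.

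### 5.2 Upper bound on $\Phi_k^+$

Suppose that $V$ contains a giant $j$-cycle. Morse theory then gives diffusions that spread over at least $j$ directions, run for any prescribed time, and end arbitrarily close to the cycle. Their starting points percolate. From a typical starting point, such a diffusion obeys the budget and yields a control, which is impossible if $\alpha>\alpha_*$. Atypical starting points are too rare to percolate.

## 6 Conclusion

We identified the homological thresholds near the top degree with the value of a control problem. The main remaining question is whether $\Phi_{\rm p}/d$ also tends to $\alpha_*$. A single path might exploit rare directions that a surface cannot follow, and our argument does not exclude this. Codimensions proportional to $d$ also remain open, as does the comparison of $\alpha_*$ with the Euler characteristic prediction of [BS20].

## A Existence of vacant surfaces: Proof of Theorem 1

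### A.1 Three lemmas

These lemmas are proved in Section A.4. In the first two, $z_1,\dots,z_N$ are independent standard Gaussian vectors in $\mathbb R^n$, with $N\le Cn$ and $n$ large.

**Lemma A.1.** *Fix $a\in[0,C]^N$, $s\in[1,2]$ and $t>0$. With probability at least $1-e^{-c(C,t)n}$,*
$$
\lambda_{\min}\Big(\frac1n\sum_pa_pz_pz_p^\top\Big)\ge\Lambda(s)-t,\qquad\Lambda(s):=\frac1n\sum_p\frac{a_p}{1+sa_p}-\frac1s.
$$

For $\sigma\in(0,1]^N$, put
$$
Q(\sigma)=I+\frac1n\sum_p(1-\sigma_p)\big(\sigma_p^{-1}z_pz_p^\top-I\big).
$$
Indices with $\sigma_p=1$ do not contribute. Let $R(\sigma)$ be obtained by clipping the eigenvalues of $Q(\sigma)$ to $[\varepsilon_1,1/\varepsilon_1]$ and then inverting.

**Lemma A.2.** *Given $C,\varepsilon>0$, one can choose $\varepsilon_1>0$ so that the following holds for every $t>0$, with probability at least $1-e^{-cn}$. Simultaneously for all $\sigma\in[\varepsilon,1]^N$ with $\sum_p(1-\sigma_p)^2\le(1-\varepsilon)n$,*
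$$
\sum_p\Big(\frac{|R(\sigma)z_p|}{\|R(\sigma)\|_F}-\sigma_p\Big)^2\le tn.
$$

**Lemma A.3.** *Let $\alpha<\alpha_*$. There are $\zeta\in(0,1/4)$, constants $\eta,\rho,\varepsilon,M,T>0$, an integer $K$, and Lipschitz functions $\sigma_i:\mathbb R^i\to[\varepsilon,1]$, $1\le i\le K$, with the following properties. Each $\sigma_i=\sigma_i(y,G_1,\dots,G_{i-1})$ equals $1$ for $|y|\ge M$. With*
$$
Y=y+\frac T2+\sqrt{\frac TK}\sum_{i\le K}\sigma_iG_i,\qquad\psi(x)=\mathbb E(G-x/\rho)_+^2,
$$
*we have*
$$
\max_i\ \alpha\int\mathbb E(1-\sigma_i)^2e^y\,dy<1-2\zeta,\qquad\alpha\int\mathbb E\,\psi(Y-\eta)\,e^y\,dy<\frac\zeta2.\tag{3}
$$

We fix these data. The constant $M$ may be enlarged without changing the others.

### A.2 Escaping from one base point

Set
$$m=\lceil d/\log^{10}d\rceil,\qquad J=2m+1,\qquad L=\log^2d.$$
An event holds *with overwhelming probability* (w.o.p.) if, for every $C$, it fails with probability at most $d^{-Cm}$ when $d$ is large. A failure probability $e^{-cd/L^4}$ is small enough. A random error is $o(1)$ w.o.p. if it is w.o.p. below each fixed tolerance.

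Let $F$ be a coordinate subtorus of dimension $J$. Split the other coordinates into a main block of size $n=d-J-\lfloor\zeta d\rfloor$ and a reserved block of size $\lfloor\zeta d\rfloor$. For each obstacle near $F$, write its component normal to $F$ as
$$p^\perp=s_p(z_p,z_p'),\qquad s_p>0,$$
where $(z_p,z_p')$ is given an independent $\chi_{d-J}$ length. Given the projections to $F$ and the lengths $|p^\perp|$, all the $z_p$ and $z_p'$ are independent standard Gaussian vectors.

Fix $\xi\in F$ and write $y_p=y_p(\xi)$. Call $p$ *relevant* if $-L\le y_p\le d^{2/3}$. The ratio $|p^\perp|^2/(d+2y_p)$ has the beta law with parameters $(d-J)/2$ and $J/2$. Beta and chi-square tail bounds give $|s_p-1|\le L^{-2}$ for a relevant $p$, except with probability $e^{-cd/L^4}$. The mean number of relevant obstacles is at most $\alpha de^{d^{2/3}}$, so w.o.p.
$$
|s_p-1|\le L^{-2}\quad\text{for all relevant }p.\tag{4}
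$$

**Step 1. The main displacement.** Let $g_1,\dots,g_K$ be independent standard Gaussian vectors in $\mathbb R^n$, the same for every $\xi$. Define recursively
$$
\sigma_{p,i}=\sigma_i(y_p,G_{p,1},\dots,G_{p,i-1}),\qquad R_i=R(\sigma_{\cdot,i}),\qquad G_{p,i}=-\frac{\langle z_p,R_ig_i\rangle}{|R_iz_p|},
$$
and set
$$
w=w(\xi)=\sqrt{\frac TK}\sum_{i\le K}\frac{R_ig_i}{\|R_i\|_F}.
$$
Given the past, $R_ig_i/\|R_i\|_F$ is centered Gaussian, and its covariance has trace $1$ and norm $O(1/d)$. Hence $|w|^2=T+o(1)$ w.o.p.

For relevant $p$, define the remaining margin
$$
\kappa_p=\begin{cases}y_p+T/2-\eta-\langle z_p,w\rangle,&y_p\le M,\\ y_p/2-\langle z_p,w\rangle,&y_p>M.\end{cases}
$$

**Step 2. Obstacles with $|y_p|\le M$.** W.o.p. there are $O(d)$ of them, their matrix $(z_p)$ has norm $O(\sqrt d)$, and each $|z_p|$ is at least $\sqrt d/2$. Given the obstacles and $g_1,\dots,g_{i-1}$, each $G_{p,i}$ is standard Gaussian, and the map $g_i\mapsto(G_{p,i})_p$ is $O(1)$-Lipschitz. It follows that, for bounded Lipschitz $\phi$, w.o.p.
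$$
\frac1d\sum_{|y_p|\le M}\phi(y_p,G_{p,1},\dots,G_{p,i})=\alpha\int_{-M}^M\mathbb E\,\phi(y,G_1,\dots,G_i)\,e^y\,dy+o(1).\tag{5}
$$
For $i=0$ this is a Poisson Chernoff bound. The inductive step is Gaussian concentration in $g_i$.

Concentration also applies to the Euclidean norm of $((|G_{p,i}|-b)_+)_p$. It shows that $d^{-1}\sum_pG_{p,i}^2\mathbf 1\{|G_{p,i}|>2b\}$ is w.o.p. as small as we wish when $b$ is large. So (5) extends to continuous $\phi$ of quadratic growth.

By (3) and (5), $\sum_p(1-\sigma_{p,i})^2\le(1-2\zeta)d\le(1-\zeta/2)n$. Put $\hat\sigma_{p,i}=|R_iz_p|/\|R_i\|_F$. Lemma A.2, with $\min(\varepsilon,\zeta/2)$ in place of $\varepsilon$, gives $\sum_p(\hat\sigma_{p,i}-\sigma_{p,i})^2=o(d)$. The $\hat\sigma_{p,i}$ are bounded, so the preceding tail estimate gives $\sum_p(\hat\sigma_{p,i}-\sigma_{p,i})^2G_{p,i}^2=o(d)$.

Now $-\langle z_p,w\rangle=\sqrt{T/K}\sum_i\hat\sigma_{p,i}G_{p,i}$, and $\sqrt\psi$ is Lipschitz. Therefore (3) and (5) imply, w.o.p.,
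$$
\sum_{|y_p|\le M}\psi(\kappa_p)\le\zeta d/2.\tag{6}
$$

**Step 3. The other relevant obstacles.** These are independent of $w$. Condition on $w$ with $|w|^2\le T+1$, and write $\langle z_p,w\rangle=|w|G_p$. Then
$$\psi(\kappa_p)\le C_1\big(1+(y_p)_-^2+G_p^2\big),\qquad\psi(\kappa_p)\le C_1e^{-4\kappa_p},$$
with $C_1$ independent of $M$. For $\theta=1/(2C_1L)$, the first bound gives $\theta\psi(\kappa_p)\le1+(y_p)_-/2+G_p^2/4$. Campbell's formula and $e^x-1\le xe^x$ now yield
$$
\log\mathbb E\exp\Big(\theta\sum\psi(\kappa_p)\Big)\le C\theta d\int_{|y|>M}(1+y^2)e^{-|y|/2}\,dy.
$$
Choose $M\ge4\eta$ so large that the right side is at most $\theta\zeta d/8$. By Markov's inequality, these obstacles contribute at most $\zeta d/4$, except with probability $e^{-cd/L}$. With (6), w.o.p.
$$
\sum_{p\text{ relevant}}\psi(\kappa_p)\le3\zeta d/4.\tag{7}
$$

**Step 4. The reserved coordinates.** The margins $\kappa$ are independent of the matrix $Z'=(z_p')$. We seek $u$ in the reserved block with $|u|\le\rho$ and $Z'u\le\kappa$. By separation of convex sets, such a $u$ exists if
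$$
\min_{\lambda\ge0,\,|\lambda|=1}\big[\,|Z'^\top\lambda|+\langle\lambda,\kappa\rangle/\rho\,\big]\ge0.
$$
By Gordon's inequality, this fails with probability at most $2\,\mathbb P(|g|\le|(h+\kappa/\rho)_-|)$, where $g$ has dimension $\lfloor\zeta d\rfloor$. Since $\mathbb E|(h+\kappa/\rho)_-|^2=\sum_p\psi(\kappa_p)$, concentration and (7) make this probability exponentially small in $d$.

For such a $u$, we claim that w.o.p.
$$
y_p(\xi+w)-\langle p-\xi,u\rangle\ge\eta/2\qquad\text{whenever }y_p(\xi)\ge-L.\tag{8}
$$
For relevant $p$, the left side equals $y_p+|w|^2/2-s_p(\langle z_p,w\rangle+\langle z_p',u\rangle)$. The claim follows from (4), the definition of $\kappa_p$, and $|w|^2=T+o(1)$. For $y_p>d^{2/3}$ it follows from $|w|+|u|=O(1)$.

Call $\xi$ *successful* if the following three conditions hold:

- $|w|^2\le T+1$;
- (8) holds for some reserved $u=u(\xi)$ with $|u|\le\rho$;
- at most $m$ obstacles have $y_p(\xi)\le2-L$.

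The last condition fails with probability at most $(\alpha de^{2-L})^m$. Thus $\xi$ is successful w.o.p.

### A.3 From base points to cycles

Divide $F$ into congruent cubical *blocks* with side in $[d,2d]$. Divide each block into congruent *cells* with side in $[d^{-b},2d^{-b}]$. For a large enough constant $b$, any two given vertices of a cell satisfy, w.o.p.,
$$
|\xi-\xi'|+|w(\xi)-w(\xi')|\le1/d.\tag{9}
$$
Indeed, w.o.p. only $O(d)$ obstacles have $|y_p(\xi)|\le M+1$, they satisfy $1\le|z_p|\le d$, and all $|g_i|\le d$. No other obstacle enters $Q$ at $\xi$ or $\xi'$. Because the eigenvalues are clipped, each of the $K$ rounds in Step 1 is $d^{O(1)}$-Lipschitz in its inputs.

Call a block *good* if all vertices of its cells are successful and (9) holds in each cell. These are $d^{O(m)}$ conditions, so a block is bad with probability at most $d^{-m}$. By translation invariance, we can fix $g_1,\dots,g_K$ so that this bound holds for every block. The state of a block then depends only on the obstacles within distance $2\sqrt d$ of it, with their $\chi$ lengths.

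In a shortest path of touching bad blocks, alternate blocks are pairwise non-touching, and hence independent. Such a path with $\nu$ blocks exists with probability at most $\ell^J3^{J\nu}d^{-m\lfloor\nu/2\rfloor}$. So, with probability tending to one as $\ell\to\infty$, the bad blocks have an open neighborhood $F_1\subseteq F$ whose components have diameter less than $\ell/4$. We may assume this for all the finitely many choices of $F$.

Set $u=0$ at unsuccessful vertices. Interpolate $w$ and $u$ multilinearly from the vertices, and put $X(\xi)=\xi+w(\xi)+u(\xi)$. This map is homotopic to the inclusion of $F$. Let $\Delta_p$ be the open ball $\{\xi\in F:y_p(\xi)<1-L\}$.

Suppose that $\xi$ lies in a good block and in no $\Delta_p$. Average (8) over the vertices of its cell and use (9). For every $p$ within $2\sqrt d$ of $\xi$, this gives
$$
y_p(X(\xi))\ge y_p(\xi+w(\xi))-\langle p-\xi,u(\xi)\rangle\ge\eta/2-O(d^{-1/2})>0.
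$$
Thus $X(\xi)\in V$. Moreover, each point of a good block lies in at most $m$ of the closed balls $\overline{\Delta_p}$. Hence $F$ is covered by $F_1$ and the open sets
$$
F_2=\Big\{\xi\in\bigcup_p\Delta_p:\ \xi\text{ lies in at most $m$ of the }\overline{\Delta_p}\Big\},\qquad F_3=X^{-1}(V).
$$

Cohomology classes of $F$ of positive degree vanish on $F_1$, since each component lies in a contractible ball. Classes of degree at least $m$ vanish on $F_2$. To see this, use a partition of unity to send $\xi\in F_2$ to an average of the centers of the balls $\Delta_p$ containing it. This map is homotopic to the inclusion along short segments, and it factors through a nerve of dimension at most $m-1$.

Let $0\ne\omega\in H^j(\mathbb T)$ with $j\le m$. Choose $F$ to contain the coordinates of a monomial occurring in $\omega$. Let $\theta_1$ be the degree-one class of one further coordinate of $F$, and let $\theta_2$ be the product of the remaining $J-j-1\ge m$ coordinate classes. Then $\theta_1\theta_2\omega\ne0$ on $F$.

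If $\omega$ vanished on $V$, then $\theta_1,\theta_2,\omega$ would vanish on $F_1,F_2,F_3$ respectively. The relative cup product would force $\theta_1\theta_2\omega=0$ on $F$. So $H^j(\mathbb T)\to H^j(V)$ is injective, and (1) proves Theorem 1. ∎

### A.4 Additional proofs

**Proof of Lemma A.1.** Discard the indices with $a_p=0$. For a unit vector $v$,
$$
\sum_pa_p\langle z_p,v\rangle^2\ge\max_{|\lambda|\le n}\Big[2\langle\lambda,Zv\rangle-\sum_p\lambda_p^2/a_p\Big].
$$
Apply Gordon's inequality. In the auxiliary problem, use $2|\lambda|\langle g,v\rangle\ge-s|\lambda|^2-|g|^2/s$ and take $\lambda_p=a_ph_p/(1+sa_p)$. When $|h|\le n$, its value is at least $\sum_pa_ph_p^2/(1+sa_p)-|g|^2/s$. Bernstein's inequality finishes the proof. ∎

**Proof of Lemma A.2.** First fix $\sigma$. Put $a_p=1/\sigma_p-1$, so that $Q=n^{-1}\sum_pa_pz_pz_p^\top-\Lambda(1)I$. We have $\Lambda'(1)=1-n^{-1}\sum_p(1-\sigma_p)^2\ge\varepsilon$, and $\Lambda''\ge-2$ on $[1,2]$. Hence $\Lambda(1+\varepsilon/2)-\Lambda(1)\ge\varepsilon^2/4$.

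By Lemma A.1, with probability tending to one, $Q$ and all $Q_p=Q-a_pz_pz_p^\top/n$ have spectra in $[\varepsilon^2/5,C']$. Choose $\varepsilon_1$ so that $R=Q^{-1}$ on this event.

Let $s=\operatorname{tr}R/n$ and $q=\operatorname{tr}R^2/n$. The Sherman–Morrison formula gives $Rz_p=Q_p^{-1}z_p/(1+a_pz_p^\top Q_p^{-1}z_p/n)$. Since $Q_p$ is independent of $z_p$, concentration of quadratic forms gives, uniformly in $p$,
$$
\frac{z_p^\top Rz_p}n=\frac s{1+a_ps}+o(1),\qquad\frac{|Rz_p|^2}n=\frac q{(1+a_ps)^2}+o(1).\tag{10}
$$
Insert (10) into $\operatorname{tr}(QR)=n$ and $\operatorname{tr}(QR^2)=ns$. We obtain
$$
\Lambda(s)=\Lambda(1)+o(1),\qquad\frac1n\sum_p\Big(\frac{a_ps}{1+a_ps}\Big)^2=1-\frac{s^2}q+o(1).
$$
On the other hand,
$$
\Lambda(s)-\Lambda(1)=\frac{s-1}s\Big[1-\frac1n\sum_p(1-\sigma_p)\frac{a_ps}{1+a_ps}\Big].
$$
By Cauchy–Schwarz, the bracket is at least $1-\sqrt{1-\varepsilon}-o(1)$. So $s=1+o(1)$. By (10), the quantity
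$$
D(Z,\sigma)=\frac1n\Big(\sum_p\big(|Rz_p|-\sigma_p\|R\|_F\big)^2\Big)^{1/2}
$$
tends to zero in probability, at a rate independent of $\sigma$.

It remains to treat all $\sigma$ at once. The set $\{\|Z\|_{\rm op}\le C''\sqrt n\}$ has probability at least $1-e^{-cn}$. On it, $Z\mapsto Q$ is $O(n^{-1/2})$-Lipschitz in the Frobenius norm. So is $Z\mapsto R$, because $R$ is a Lipschitz spectral function of $Q$. Thus on this set $D$ is $O(1/n)$-Lipschitz in $Z$, and $O(1)$-Lipschitz in $\sigma$ for the supremum norm.

Extend $D(\cdot,\sigma)$ to all matrices with the same Lipschitz constant. The extension exceeds any fixed tolerance with probability at most $e^{-cn^2}$. A union bound over a net of $e^{O(n)}$ admissible vectors $\sigma$ completes the proof, since $\|R\|_F\ge\varepsilon_1\sqrt n$. ∎

**Proof of Lemma A.3.** Choose $\eta>0$ and $\zeta\in(0,1/4)$ with $\alpha e^{2\eta}/\alpha_*<1-2\zeta$. For any $\varepsilon_2>0$, there is a control with cost at most $1/\alpha_*+\varepsilon_2$ and defect at most $\varepsilon_2$.

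Since $\sigma\le1$, Itô's formula shows that $Y(y)$ is dominated by $y+T/2+B_T$ in the convex order. Hence
$$
\int\mathbb P(Y\le x)\,e^y\,dy\le\int\mathbb E(x+1-Y)_+\,e^y\,dy\le e^{x+1}.
$$
Using $\psi(Y+\eta)\le2\psi(Y_++\eta)+2Y_-^2/\rho^2$, we get
$$
\int\mathbb E\,\psi(Y+\eta)\,e^y\,dy\le2\int_0^\infty|\psi'(x+\eta)|\,e^{x+1}\,dx+\frac{2\varepsilon_2}{\rho^2}.
$$
This is arbitrarily small if we first take $\rho$ small and then $\varepsilon_2$ small. Replacing $\sigma(y)$ by $\sigma(y-2\eta)$ replaces $Y(y)$ by $Y(y-2\eta)+2\eta$ and multiplies the weight $e^y$ by $e^{2\eta}$. This gives (3) in continuous time.

Next reset $\sigma=1$ for $|y|\ge M-1$. The strict inequalities persist for large $M$. On $|y|\le M$ we now work in $L^2(dt\otimes e^ydy\otimes\mathbb P)$, a finite measure space.

Divide time into $K=2^r$ equal intervals. Take the conditional expectation of $\sigma$ given $y$, the current interval, and the Brownian increments over earlier intervals. By Jensen's inequality this does not increase the cost. These conditional expectations converge to $\sigma$ in $L^2$ as $r\to\infty$.

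Finally, approximate the resulting functions in $L^2$ by Lipschitz functions with values in some $[\varepsilon,1]$, equal to $1$ for $|y|\ge M$. By the Itô isometry and the Lipschitz property of $\sqrt\psi$, close enough approximations satisfy (3). ∎

## B Absence of vacant surfaces: Proof of Theorem 2

### B.1 From cycles to martingales

Let $\mathcal A_j$ be the set of symmetric $d\times d$ matrices with $\|A\|_F=1$ and $\|A\|_{\rm op}\le j^{-1/2}$. These sets decrease with $j$. For a compact set $\Sigma\subseteq\mathbb T$, define
$$
U(t,x)=\inf\ \mathbb E\operatorname{dist}\Big(x+\int_0^tA_s\,dW_s,\ \Sigma\Big).
$$
Here $W$ is a Brownian motion in $\mathbb R^d$, and the infimum is over progressively measurable processes with values in $\mathcal A_j$.

**Lemma B.1.** *If $\Sigma$ has a giant $j$-cycle, then so does $\{x:U(T,x)<\varepsilon\}$, for all $T,\varepsilon>0$.*

**Proof.** The function $U$ is $1$-Lipschitz in $x$, and $|U(t+s,x)-U(t,x)|\le\sqrt s$. For every $A\in\mathcal A_j$,
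$$
U(t+s,x)\le\mathbb E\,U(t,x+AW_s).
$$
Indeed, use $A$ for time $s$, and then use a nearly optimal process for the nearest point of a fine finite net.

This inequality survives averaging over translations in $x$ and forward translations in $t$. Thus for any $\delta>0$, mollification gives a smooth $\bar U$ with $|\bar U-U|\le\delta$ and
$$
\partial_t\bar U\le\tfrac12\operatorname{tr}(A^2\nabla^2\bar U)\qquad\text{for all }A\in\mathcal A_j.\tag{11}
$$
By the theorems of Sard and Fubini, there is a linear combination $\phi$ of the sines and cosines of the coordinates such that $f_t=\bar U(t,\cdot)+\phi$ is a Morse function for almost every $t$. We may take $|\phi|\le\delta$ and $\|\nabla^2\phi\|_{\rm op}\le\delta$.

Let $\gamma\in H_j(\mathbb T)$ be the giant cycle of $\Sigma$, and put
$$
c(t)=\inf\big\{a:\ \gamma\text{ is represented by a cycle in }\{f_t<a\}\big\}.
$$
Then $c$ is Lipschitz on $[0,T]$, and $c(0)\le2\delta$.

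If $f_t$ is Morse, then $c(t)$ is the value of $f_t$ at a critical point of index $j$. Otherwise, the sublevel sets just above and just below $c(t)$ would have zero relative $H_j$, and $\gamma$ would be represented below $c(t)$.

Take $t$ such that $f_t$ is Morse and $c'(t)$ exists. Near $t$, the critical points form finitely many smooth branches of constant index. One branch of index $j$ realizes $c$ along a sequence of times tending to $t$. So $c'(t)=\partial_t\bar U(t,x)$ at a critical point $x$ of $f_t$ with index $j$.

Let $A$ be $j^{-1/2}$ times the projection onto the negative eigenspace of $\nabla^2f_t(x)$. Then (11) gives $c'(t)\le\delta/2$. Hence $c(T)\le(2+T)\delta$, and $\gamma$ is represented in $\{U(T,\cdot)<(5+T)\delta\}$. Take $\delta$ small. ∎

### B.2 From martingales to controls

The following lemma is proved in Section B.4.

**Lemma B.2.** *For all $\eta,C,K>0$ there is $j_0$ with the following property for large $d$. If $N\le Cd$ and $z_1,\dots,z_N$ are independent and uniform on the sphere of radius $\sqrt d$, then with probability at least $1-e^{-Kd}$,*
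$$
\sum_p(1-|Az_p|)_+^2\le(1+\eta)d\qquad\text{for all }A\in\mathcal A_{j_0}.
$$

Fix $\alpha>\alpha_*$. Choose $\eta,\varepsilon_0>0$ such that, with $\alpha_0=\alpha e^{-2\eta}$,
$$
(1+2\eta)/\alpha_0<\beta(\varepsilon_0).\tag{12}
$$
We take $T$ to be a large multiple of $4\eta$, then $j_0$ large, and then $d$ large. In this section and the next, $c$ and $C$ depend only on $\alpha$ and $\eta$.

Divide $[T/4,T)$ into intervals $I_i$ of length $\eta$. Put
$$n_i=\Big\lceil\alpha_0d\int_{I_i}e^y\,dy\Big\rceil,\qquad N=\sum_in_i,\qquad r=e^{-T}.$$
Then $e^{T/4}d\le N\le Ce^Td$.

Call $a\in\mathbb T$ *shielded* if some $S\subseteq\mathcal P$ has the following three properties, where $C_0$ is a large absolute constant.

1. $S$ consists of exactly $n_i$ obstacles with $y_p(a)\in I_i-\eta$, for each $i$.
2. $\sum_{p\in S}\langle p-a,v\rangle^2\le C_0N|v|^2$ for all $v$.
3. $\sum_{p\in S}(1-|A(p-a)|)_+^2\le(1+\eta)d$ for all $A\in\mathcal A_{j_0}$.

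This event is increasing in $\mathcal P$. It depends only on the obstacles in the ball $\mathsf B_a$ of radius $\sqrt{d+2T}$ about $a$. We claim that
$$
\mathbb P(a\text{ is not shielded})\le\exp(-ce^{T/4}d).\tag{13}
$$
The mean number of gaps in $I_i-\eta$ is $(e^\eta+o(1))n_i$, so a Poisson tail bound handles property 1. Select $S$ using only the distances to $a$. Its directions are then independent and uniform, and its distances lie in $[\sqrt d,2\sqrt d]$. Concentration of the operator norm gives property 2, except with probability $e^{-N}$. Lemma B.2 with $K=e^{T/4}$ gives property 3.

**Lemma B.3.** *Let $\Sigma\subseteq V$ and $j\ge j_0$. If $a$ is shielded and $|x-a|\le r$, then $U(T,x)\ge d^{-2}$.*

**Proof.** Suppose not. Then some $X_t=x+\int_0^tA_s\,dW_s$ has $\mathbb E\operatorname{dist}(X_T,\Sigma)<d^{-2}$. The obstacles are fixed throughout this proof. We construct a control that contradicts (12).

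For $p\in S$, put $b_t^p=A_t(X_t-p)$ and $M^p=\int_0^T\langle b_t^p,dW_t\rangle$. Itô's formula gives
$$
y_p(X_T)=y_p(x)+T/2+M^p.
$$
We have $|b_t^p|\ge|A_t(p-a)|-|X_t-a|/\sqrt j$ and $\mathbb E|X_t-a|^2\le T+1$. By property 3, for large $j_0$,
$$
\sum_{p\in S}\mathbb E(1-|b_t^p|)_+^2\le\Big(\sqrt{(1+\eta)d}+\sqrt{N(T+1)/j}\Big)^2\le(1+2\eta)d.\tag{14}
$$

Choose a progressively measurable unit vector $e_t^p$ with $\langle b_t^p,e_t^p\rangle=\min(|b_t^p|,1)$. Then $B^p=\int\langle e^p,dW\rangle$ is a standard Brownian motion. Let $\sigma_t^p\in[0,1]$ be the optional projection of $\min(|b_t^p|,1)$ onto the filtration of $B^p$. Martingale representation and the Itô isometry give
$$
\mathbb E[M^p\mid B^p]=\int_0^T\sigma_t^p\,dB_t^p.\tag{15}
$$

Cut $I_i$ into $n_i$ pieces of equal $e^y\,dy$-mass, each of mass at most $1/(\alpha_0d)$. Match the pieces with the obstacles of property 1. On the piece matched with $p$, let $\sigma(y)$ be $\sigma^p$, regarded as a functional of Brownian motion. Outside $[T/4,T)$, let $\sigma=1$. By (14) and Jensen's inequality, the cost is at most $(1+2\eta)/\alpha_0$.

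On the piece matched with $p$ we have $y\ge y_p(a)$, so
$$
y+T/2+M^p\ge y_p(X_T)-|y_p(x)-y_p(a)|.
$$
Since $\Sigma$ is vacant, $y_p(X_T)_-\le\min\{d/2,\sqrt d\operatorname{dist}(X_T,\Sigma)\}$. Hence $\mathbb E\,y_p(X_T)_-^2\le d^{-1/2}$. Property 2 gives $\sum_p(y_p(x)-y_p(a))^2\le CNr^2$. By (15) and Jensen's inequality, the interval $[T/4,T)$ contributes at most $C(e^Td^{-1/2}+e^{-T})$ to the defect.

By a change of variables in the Gaussian density, the rest of the line contributes
$$
\int_0^\infty s^2e^{-s}\,\mathbb P\big(T/2-s+B_T\notin[T/4,T)\big)\,ds,
$$
which tends to zero as $T\to\infty$. So the defect is at most $\varepsilon_0$ for large $T$ and then large $d$. This contradicts (12). ∎

### B.3 Unshielded points do not percolate

Let $\mathcal N$ be a maximal $r$-separated subset of $\mathbb T$, and put $D_i=10^iT$. A *$0$-cluster* rooted at $a\in\mathcal N$ is the set $\{a\}$. An *$i$-cluster* rooted at $a$ is the union of two $(i-1)$-clusters, one rooted at $a$ and the other at a point $a'\in\mathcal N$ with $\big||a-a'|-D_i\big|\le1$.

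An $i$-cluster lies within $2D_i$ of its root, and its two halves are at least $D_i/2$ apart. In particular it has $2^i$ points. A volume bound leaves at most $(5D_i/r)^d$ choices for $a'$. For large $T$, the number of $\nu$-clusters with a given root is therefore at most
$$
\prod_{i=1}^\nu(5D_i/r)^{d\,2^{\nu-i}}\le\exp(2T\,2^\nu d).\tag{16}
$$

If $|a-a'|=s$, then $\mathsf B_a\cap\mathsf B_{a'}$ is empty or lies in a ball of squared radius $d+2T-s^2/4$. Its mean number of obstacles is at most $\alpha de^{T-s^2/8}$. So, for $a$ in a cluster, the part of $\mathsf B_a$ shared with the other balls of the cluster has mean number of obstacles at most
$$
\alpha de^T\sum_{i\ge1}2^ie^{-D_i^2/32}\le d.
$$

Let $E_a$ be the event that $a$ is unshielded after the obstacles in this shared part are deleted. By monotonicity, $E_a$ holds whenever $a$ is unshielded. The events $E_a$ depend on disjoint regions, so they are independent. The shared part is empty with probability at least $e^{-d}$, independently of $E_a$. Hence (13) gives $\mathbb P(E_a)\le\exp(d-ce^{T/4}d)$.

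Combining this with (16), the probability that some $\nu$-cluster is entirely unshielded is at most
$$
|\mathcal N|\exp\big(2^\nu d\,(2T+1-ce^{T/4})\big)\le|\mathcal N|\exp(-2^\nu d)\tag{17}
$$
for large $T$. Take the largest $\nu$ with $2D_\nu+2<\ell/4$. For fixed $d$, both $2^\nu$ and $|\mathcal N|$ grow like positive powers of $\ell$. So (17) tends to zero as $\ell\to\infty$.

Now suppose that $V$ has a giant $j$-cycle with $j\ge j_0$, and let $\Sigma\subseteq V$ be its compact support. By Lemma B.1, the open set $\{U(T,\cdot)<d^{-2}\}$ has a giant $j$-cycle. It therefore has a component $\Gamma$ of diameter at least $\ell/4$.

Let $\mathcal N_\Gamma$ be the set of points of $\mathcal N$ within $r$ of $\Gamma$. By Lemma B.3, they are all unshielded. Since $\Gamma$ is connected, for each $a\in\mathcal N_\Gamma$ and $1\le i\le\nu$ there is $a'\in\mathcal N_\Gamma$ with $\big||a-a'|-D_i\big|\le r$. Thus $\mathcal N_\Gamma$ contains a $\nu$-cluster.

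By (17), with probability tending to one, $V$ has no giant $j$-cycle. The duality (1) proves Theorem 2. ∎

### B.4 Additional proofs

**Proof of Lemma B.2.** Fix an integer $q\ge4C/\eta$. For $b\in\{0,1/q,\dots,1-1/q\}^N$, put $a_p=b_p/(1-b_p)$ and
$$
f_b(Z)=\min_{A\in\mathcal A_{j_0}}\Big(\sum_pa_p|Az_p|^2\Big)^{1/2}.
$$
Since $\operatorname{tr}A^2=1$, we have $f_b^2\ge\lambda_{\min}(\sum_pa_pz_pz_p^\top)$. Realize the $z_p$ as rescaled Gaussian vectors. With probability tending to one, all the scaling factors are $1+o(1)$. Lemma A.1 with $s=1$ shows that the median of $f_b^2$ is at least $\sum_pb_p-d-o(d)$, uniformly in $b$.

The function $f_b$ is $\sqrt{q/j_0}$-Lipschitz. By concentration,
$$
f_b^2\ge\sum_pb_p-(1+\eta/2)d,\tag{18}
$$
except with probability $e^{-c(C,\eta)j_0d}$. For large $j_0$, it follows that (18) holds for all $q^N$ vectors $b$ with probability at least $1-e^{-Kd}$.

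Given $A\in\mathcal A_{j_0}$, let $b_p$ be the largest grid value not exceeding $(1-|Az_p|)_+$. Then $a_p|Az_p|^2\le b_p(1-b_p)$, so (18) gives $\sum_pb_p^2\le(1+\eta/2)d$. The lemma follows from $(1-|Az_p|)_+^2\le b_p^2+2/q$. ∎

## C The control problem: Proof of Proposition 3

**Step 1. A control with cost $1/e$.** Put $x_0=y+1$. If $x_0\le0$, use $\sigma=1$. If $x_0>0$, let $X_t$ be Brownian motion driven by $B$, with drift $1/2$, started at $x_0$ and reflected at $0$. Use $\sigma_t=1-e^{-X_t}$.

The measure $e^x\,dx$ on $(0,\infty)$ is invariant for $X$. So the cost at every time is
$$e^{-1}\int_0^\infty e^{-2x}e^x\,dx=1/e.$$

Let $f(x)=x-1+e^{-x}\ge0$. Since $f'(0)=0$ and $f'+f''=1$, we have $df(X_t)=\sigma_t\,dB_t+dt/2$. Thus, for $x_0>0$,
$$Y=f(X_T)-e^{-x_0}.$$
In particular $Y_-^2\le e^{-2x_0}$, which is integrable against $e^{x_0}dx_0$. For each $y$, $Y\to+\infty$ in probability as $T\to\infty$. Dominated convergence shows that the defect tends to zero. For $x_0\le0$, it applies because $\mathbb E\,Y_-^2\le C(1+y^2)$ uniformly in $T$.

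**Step 2. A strict improvement.** Continue for a further time $\tau$. Use $\sigma=1$ until $Y+B_t-B_T$ enters $(-\infty,0]$, and $\sigma=0$ afterwards. The new final value is at least $\tau/2-Y_-$. The cost during this stage is at most
$$\int\mathbb E\exp\big(-Y_+^2/(2\tau)\big)\,e^y\,dy.$$
By invariance, the starting points with $e^{-x_0}\le\sqrt\tau$ contribute at most
$$
e^{-1}\int_0^\infty\exp\Big(-\frac{(f(x)-\sqrt\tau)_+^2}{2\tau}\Big)e^x\,dx,
$$
which tends to zero with $\tau$. The other starting points have finite mass, so their contribution tends to zero as $T\to\infty$.

Fix a small $\tau$. For large $T$, the cost remains $1/e$. Replacing $\sigma(y)$ by $\sigma(y+\tau/2)$ lowers the cost to $e^{-1-\tau/2}$, and the defect still tends to zero. Hence $\alpha_*\ge e^{1+\tau/2}>e$.

**Step 3. Void percolation.** Let $\Phi>\Phi_{\rm p}$. By [DRT18], the probability that the origin is joined to distance $R$ in the vacant set of $\mathbb R^d$ decays exponentially in $R$. By Harris' inequality, the same holds with a unit ball in place of the origin.

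A union bound shows that, with probability tending to one as $\ell\to\infty$, all components of $V\subseteq\mathbb T$ have diameter less than $\ell/4$. So $\Phi_{d-1}^+\le\Phi_{\rm p}$ by (1). Theorem 1 with $j=1$ now gives $\alpha_*\le\liminf_{d\to\infty}\Phi_{\rm p}(d)/d$. ∎
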